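# On the Lock-in Time of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

For a stochastic approximation recursion with finitely many equilibria, started at time zero from an arbitrary point, we find the exponential rate of the probability that it has not locked in after $n$ steps. We then optimize over the stepsizes. The number of samples needed for confidence $1-\delta$ is asymptotic to $C_*\log^2(1/\delta)$, with an explicit constant determined by the unstable equilibria. Stepsizes of order $n^{-1/2}$ attain this order, and square-summable ones do not.

## 1. Introduction

Stochastic approximation looks for a zero of a map $h$ by means of the recursion

$$X(n+1)=X(n)+a(n)[h(X(n))+M(n+1)],\quad n\ge 0, \tag{1.1}$$

in which $\{M(n)\}$ is a martingale difference noise. It is customary to require

$$\sum_n a(n)=\infty, \tag{1.2}$$

$$\sum_n a(n)^2<\infty. \tag{1.3}$$

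We shall not impose (1.3). On the time scale $t(n)=\sum_{m<n}a(m)$, the iterates follow the o.d.e.

$$\dot x(t)=h(x(t)). \tag{1.4}$$

When (1.4) has several stable equilibria, the iterates eventually commit themselves to one of them. In Arthur's models [1], this 'lock-in' is the capture of a market by one technology. In the training of a neural network, it is the choice of a local minimum.

Borkar [4] showed that if $X(n_0)$ lies well inside the domain of attraction of a stable equilibrium, then convergence to it fails with probability at most $2d\exp(-C/b(n_0))$. Here $d$ is the dimension and $b(n)=\sum_{m\ge n}a(m)^2$. He read this as a sample complexity result, and noted its limitation: the samples are counted from a time at which the position is already known to be good, and not from time zero. Later refinements [16, 17, 21] keep this conditioning. Large deviations theory describes the exit from a domain of attraction [9, 12] and, for a constant stepsize, the time needed to reach a given one [2].

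Less is known about the period before lock-in. Unstable equilibria are avoided almost surely [5, 19, 20], but these theorems give no rate. For gradient methods, [13, 15] give upper bounds on the sample size that are powers of $\log(1/\delta)$. To our knowledge, neither the true order of the sample complexity from time zero nor the best stepsizes have been determined.

This article determines both. Fix a neighbourhood $B$ of the stable equilibria, and let the *lock-in time* $\tau$ be the first time from which the iterates stay in $B$ for ever. Attach two numbers to each unstable equilibrium $s$:

- its *escape rate* $\rho_s$, the sum of the positive real parts of the eigenvalues of $h'(s)$;
- its *height* $V_s$, the least large deviations cost of reaching $s$ from a stable equilibrium.

Let $\rho_*=\min_s\rho_s$, and let $V_B$ be the least cost of leaving $B$. Under the assumptions of Section 2, if $a(n)\sim cn^{-\gamma}$, then for every starting point

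$$-\log P(\tau>n)\sim\begin{cases}\dfrac{c\rho_*}{1-\gamma}\,n^{1-\gamma}, & \frac12<\gamma<1,\\[2mm] \min\{2c\rho_*,\,V_B/c\}\,\sqrt n, & \gamma=\frac12,\\[2mm] (V_B/c)\,n^{\gamma}, & 0<\gamma<\frac12.\end{cases} \tag{1.5}$$

In the classical range $\gamma>\frac12$, the rate depends on neither the noise nor $B$. It deteriorates as $\gamma$ increases, whereas the bound of [4] improves.

Now let $N(\delta)$ be the least $n$ for which some stepsize sequence makes $P(\tau>n)\le\delta$ from every starting point. We allow all nonincreasing sequences that fall by at most a fixed factor per unit of o.d.e. time, and they may depend on $\delta$. Our main result is that

$$N(\delta)\sim C_*\log^2(1/\delta),\qquad C_*=\int_0^\infty\max_s\frac{(1-\rho_su)^+}{V_s}\,du. \tag{1.6}$$

Local bounds suggest a sample size proportional to $\log(1/\delta)$. A single unstable equilibrium is enough to square this.

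The reason is a conflict between two ways of being late. A run may linger at $s$, which has probability about $e^{-\rho_st(n)}$ and calls for large steps. It may also settle down and then climb back to $s$ at step $m$, which has probability about $e^{-V_s/a(m)}$ and calls for small steps. We show that the two costs add and that nothing else matters, uniformly over stepsize sequences.

For diffusions with small constant noise, $\rho_s$ was identified as a decay rate by Kifer [18] (see also [3, 7]), and $V_s$ comes from Freidlin and Wentzell [12]. Our upper bound, in Section 2, uses supermartingales that see both scales at once. They are built from smooth strict subsolutions of a Hamilton–Jacobi equation, a device familiar from [10, 11]. The lower bound, in Section 3, combines a change of measure in the manner of [8] with a central limit estimate. Section 4 carries out the optimization, which is analogous to Catoni's for simulated annealing [6].

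Two examples will serve to fix ideas.

**Example 1: Stochastic gradient method.** Each step uses the gradient of a loss $F_\xi$ drawn at random from a finite family of smooth functions whose mean $F$ is a Morse function. Then $\rho_s$ is the sum of the absolute values of the negative eigenvalues of $\nabla^2F(s)$. Our assumptions hold on a ball if two conditions are met. First, every $-\nabla F_\xi$ points strictly inwards on its boundary. Second, on some connected open subset containing the critical points of $F$, the origin is interior to the convex hull of the $\nabla F_\xi(x)$.

**Example 2: Nonlinear urn with weights.** Let $X(n+1)=X(n)+a(n)(\xi_{n+1}-X(n))$, where $\xi_{n+1}\in\{0,1\}$ equals $1$ with conditional probability $g(X(n))$. Our assumptions hold if $g:[0,1]\to(0,1)$ is smooth and has several fixed points, with $g'\ne1$ at each. Here $\rho_s=g'(s)-1$.

## 2. An upper bound

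We take (1.1) in the form

$$X(n+1)=X(n)+a(n)f(X(n),\xi_{n+1})$$

on a compact convex set $S\subset\mathbb R^d$. Given the past, $\xi_{n+1}$ has law $\pi_{X(n)}$, where $\pi_x(d\xi)=q(x,\xi)\pi(d\xi)$ for a fixed probability measure $\pi$. Let $h(x)$ and $Q(x)$ be the mean and covariance of $f(x,\cdot)$ under $\pi_x$. Let $\mathcal E$ be the set of zeros of $h$, and put $D(x)=\operatorname{dist}(x,\mathcal E)$. We assume the following.

**(A1)** The functions $f$ and $\log q$ are bounded, and Lipschitz in $x$ uniformly in $\xi$. The map $h$ is $C^1$. For some $a^*\in(0,1]$, we have $x+a^*f(x,\xi)\in S$ for all $x\in S$ and all $\xi$.

**(A2)** The set $\mathcal E$ is finite. For $e\in\mathcal E$, $Q(e)$ is nonsingular and $h'(e)$ has no eigenvalue on the imaginary axis. There are $c>0$ and a $C^2$ function $\Lambda$ with $\langle\nabla\Lambda,h\rangle\le-cD^2$ on $S$.

In Example 1 we may take $\Lambda=F$. The assumptions imply that the equilibria are interior to $S$, that $\nabla\Lambda$ vanishes at them, and that every trajectory of (1.4) converges to one of them. We call the stable equilibria *wells* and all others *saddles*, and suppose that there is at least one saddle. For a well $w$, put $\rho_w=0$.

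A *control* is a family of probability measures $\nu_t$, $0\le t\le T$, with jointly measurable densities with respect to $\pi$. It drives a path by

$$\dot y(t)=\int f(y(t),\xi)\,\nu_t(d\xi),$$

and this path stays in $S$ by (A1). Its *cost* is $\int_0^T\mathrm{KL}(\nu_t|\pi_{y(t)})\,dt$, where KL denotes relative entropy. The infimum $V(x,y)$ of the costs of paths from $x$ to $y$ is the Freidlin–Wentzell quasipotential. Our last assumption is that the equilibria communicate.

**(A3)** $V(e,e')<\infty$ for all $e,e'\in\mathcal E$.

Let $B$ be the union of the open balls of radius $r_0$ about the wells, where the closed balls are disjoint and contain no saddle. With $w$ ranging over the wells, put

$$V_s=\min_wV(w,s),\qquad V_B=\min_w\inf_{y\in S\setminus B}V(w,y),\qquad \tau=\inf\{n: X(m)\in B\ \ \forall m\ge n\}.$$

The number $V_B$ is nondecreasing in $r_0$. We exclude the countably many radii at which it is discontinuous.

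Fix $R\ge2$. A stepsize sequence is *admissible* if

$$a^*\ge a(0)\ge a(1)\ge\cdots\to0,\qquad a(m)\ge a(n)/R\ \text{ whenever }\ t(m)\le t(n)+1. \tag{2.1}$$

Then (1.2) holds, and over a bounded interval of o.d.e. time the steps vary by a bounded factor. Counting the steps in the last unit of time gives

$$1/a(n)\le R^2n\quad\text{if } t(n)\ge1. \tag{2.2}$$

Any nonincreasing sequence bounded by $a^*$ with $a(n)\sim cn^{-\gamma}$, $0<\gamma\le1$, is admissible for some $R$. From now on all sequences are admissible. In the lemmas and theorems, constants never depend on $n$ or the starting point, and depend on the sequence only through $R$.

The rate that governs lock-in is

$$I(n)=\min\Big\{\rho_*t(n),\ \min_{s}\min_{m\le n}\Big[\frac{V_s}{a(m)}+\rho_s\big(t(n)-t(m)\big)\Big]\Big\}, \tag{2.3}$$

where $s$ ranges over the saddles. Excursions from $B$ that meet no saddle are accounted for by

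$$J_\epsilon(n)=\min_{m\le n}\Big[\frac{V_B}{a(m)}+\frac{t(n)-t(m)}{\epsilon}\Big].$$

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there are $\bar a,C>0$ such that, if $a(0)\le\bar a$, then for all $x\in S$ and $n\ge2$,*

$$P_x(X(n)\notin B)\le n^C\exp\big(-(1-\epsilon)\min\{I(n),J_\epsilon(n)\}\big).$$

The proof needs some preparation. Let

$$H(x,p)=\log\int e^{\langle p,f(x,\xi)\rangle}\pi_x(d\xi)=\max_\nu\Big\{\Big\langle p,\int f(x,\xi)\,\nu(d\xi)\Big\rangle-\mathrm{KL}(\nu|\pi_x)\Big\}. \tag{2.4}$$

This is convex in $p$ and vanishes at $p=0$. Since $H(x,p)\le\langle p,h(x)\rangle+C|p|^2$ and $|\nabla\Lambda|\le CD$, we may multiply $\Lambda$ by a small constant to get

$$H(x,\nabla\Lambda(x))\le-cD(x)^2. \tag{2.5}$$

Along any controlled path, therefore,

$$\mathrm{KL}(\nu_t|\pi_{y(t)})\ge\frac d{dt}\Lambda(y(t))+cD(y(t))^2. \tag{2.6}$$

Each well is a strict local minimum of $\Lambda$, so $0<V_B\le V_s<\infty$.

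**Lemma 2.2.** *There are $r_1,c,C>0$ such that, if $x,y$ lie within $r_1$ of the same equilibrium, then $V(x,y)\le C|x-y|$, and $\pi_x\{\xi:\langle f(x,\xi),v\rangle\ge c\}\ge c$ for every unit vector $v$.*

**Proof.** For small $r_1,c_1$, the function

$$\xi\mapsto1+\big\langle Q(x)^{-1}(c_1v-h(x)),\,f(x,\xi)-h(x)\big\rangle$$

takes values in $[\frac12,\frac32]$. It is a probability density with respect to $\pi_x$, under which $f$ has mean $c_1v$. Thus any segment can be travelled at speed $c_1$ with bounded cost per unit time. The second claim follows because $f$ is bounded. □

A *target* is one of the sets $\{s\}$, $S\setminus B$ or $S$. For a target $F$, write $V_F$ for $V_s$, $V_B$ or $0$ respectively.

**Lemma 2.3.** *For every target $F$ and $\eta>0$ there is a $C^2$ function $\varphi$ on $S$ such that:*

*(i) $H(x,\nabla\varphi(x))\le-cD(x)^2$ for some $c>0$;*

*(ii) $\nabla\varphi(e)=0$ and $\frac12\operatorname{tr}(Q(e)\nabla^2\varphi(e))\le-\rho_e+\eta$ for $e\in\mathcal E$;*

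*(iii) $\varphi\ge-\eta$ on $F$, and $\varphi(w)\le-V_F+\eta$ at every well.*

**Proof.** *Step 1: a Lipschitz subsolution.* Fix a small $r>0$ and a large $k$, and consider the closed balls of radius $r$ about the equilibria. A *route* is a finite concatenation of controlled paths and jumps in $S$. A jump within one of the balls is free, and any other jump costs $k$ times its length. Let $U(x)$ be the infimum of the costs of routes from $x$ to $F$.

Then $U$ is $k$-Lipschitz, constant on each ball, and zero on $F$. Let $x$ be an interior point at which $U$ is differentiable. Applying a constant control $\nu$ for a short time gives

$$-\Big\langle\nabla U(x),\int f(x,\xi)\,\nu(d\xi)\Big\rangle\le\mathrm{KL}(\nu|\pi_x).$$

Hence $H(x,-\nabla U(x))\le0$ almost everywhere, by (2.4).

We claim that $U(w)\ge V_F-\eta/2$ at every well, if $r$ is small and then $k$ is large. Take a route from $w$ to $F$ of cost at most $V_F$. (If there is none, the claim is clear.) Discard everything between its first and last visits to the ball about $w$, do the same for the next ball visited, and so on. At most $|\mathcal E|$ legs remain. Each starts in a ball, ends in a ball or in $F$, and otherwise stays outside the balls.

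The jumps in a leg have total length at most $V_F/k$. Integrating (2.6) therefore bounds the duration of the leg by $C/r^2$, independently of $k\ge1$. Delete the jumps and keep the control. By Gronwall's lemma and (A1), this changes the endpoint and the cost of the leg by at most $r$ when $k$ is large.

Now join the legs by Lemma 2.2. We obtain a controlled path from $w$ to within $O(r)$ of $F$, whose cost exceeds that of the route by $O(r)$ at most. The claim follows from Lemma 2.2 if $F=\{s\}$, and from the continuity of $V_B$ in $r_0$ if $F=S\setminus B$. It is trivial if $F=S$.

*Step 2: smoothing.* Fix an interior point $x_0$ of $S$. For small $\zeta>0$, let $U_\zeta(x)$ be the average of $U$ against a smooth kernel of radius $\zeta^2$ centred at $(1-\zeta)x+\zeta x_0$. The support of this kernel lies in $S$. As $\zeta\to0$, we have $U_\zeta\to U$ uniformly, and $U_\zeta$ is locally constant on $\{D\le r/2\}$. Also, $H(x,-\nabla U_\zeta(x))\le o(1)$ uniformly, by the convexity and continuity of $H$. Put

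$$\varphi_0=-(1-\theta)U_\zeta+\theta\Lambda.$$

Choose $\theta$ small, and then $\zeta$ small. By convexity and (2.5), $\varphi_0$ satisfies (i), and it satisfies (iii) with $3\eta/4$ in place of $\eta$. Its gradient vanishes on $\mathcal E$.

*Step 3: the Hessians.* Place the origin at an equilibrium $e$, and write $A=h'(e)$, $Q=Q(e)$. For symmetric $G$,

$$H(x,Gx)=\tfrac12\langle x,\mathcal R(G)x\rangle+o(|x|^2),\qquad \mathcal R(G)=GA+A^TG+GQG.$$

The map $\mathcal R$ is convex for the matrix order. By (i), $G_0=\nabla^2\varphi_0(e)$ has $\mathcal R(G_0)<0$.

If $e$ is a well, put $G_1=0$. Otherwise, let $\Pi$ map $x$ to the coordinates of its unstable component, so that $\Pi A=A_u\Pi$ and $\operatorname{tr}A_u=\rho_e$. Put

$$\Sigma=\int_0^\infty e^{-A_ut}\,\Pi Q\Pi^T e^{-A_u^Tt}\,dt,\qquad G_1=-\Pi^T\Sigma^{-1}\Pi.$$

From $A_u\Sigma+\Sigma A_u^T=\Pi Q\Pi^T$ we get $\mathcal R(G_1)=0$ and $\operatorname{tr}(QG_1)=-2\rho_e$. For small $\theta'>0$, the matrix $G=(1-\theta')G_1+\theta'G_0$ therefore satisfies the inequality in (ii). Moreover, $\mathcal R$ is uniformly negative definite on the segment $[G_0,G]$.

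For $\delta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and has $|u\chi'(u)|\le\delta$. This is possible because $\int_0^\delta du/u=\infty$. Set

$$\varphi(x)=\varphi_0(x)+\tfrac12\chi(|x|)\langle x,(G-G_0)x\rangle.$$

On $\{|x|\le\delta\}$, the gradient of $\varphi$ is $(\chi G+(1-\chi)G_0)x+o(1)|x|$, where $o(1)\to0$ as $\delta\to0$. So (i) and (iii) survive for small $\delta$. Making this change at each equilibrium completes the proof. □

The natural supermartingale is $e^{\varphi/a}$. However, its oscillation outside $B$ would cost a factor $e^{\eta/a}$, which is too much when the steps are small. The next lemma reduces this loss to a power of $a$ without sacrificing the escape rates.

**Lemma 2.4.** *Let $\varphi$ be as above, let $\lambda\ge\max_e\rho_e$, and let $r>0$ be sufficiently small. Put $\rho(x)=\rho_e-2\eta$ if $|x-e|\le r$ for some $e\in\mathcal E$, and $\rho(x)=\lambda$ otherwise. There are $\bar a,C>0$ and functions $W_a:S\to(0,1]$, nondecreasing in $a\in(0,\bar a]$, such that*

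$$W_a\ge a^C\ \text{ on }\{\varphi\ge-2\eta\},\qquad W_a\le e^{(\varphi+2\eta)/a}\ \text{ on } S, \tag{2.7}$$

$$\int W_a(x+af(x,\xi))\,\pi_x(d\xi)\le e^{-a\rho(x)}W_a(x). \tag{2.8}$$

**Proof.** Let $Z=(-\infty,-2\eta]\cup\varphi(\mathcal E)$. For a large constant $\kappa$, put

$$\sigma_a(u)=\min\Big\{\frac1a,\frac{\kappa}{\operatorname{dist}(u,Z)}\Big\},\qquad W_a(x)=\exp\Big(-\int_{\varphi(x)}^{\max\varphi}\sigma_a(u)\,du\Big).$$

Monotonicity in $a$ is clear. So is (2.7), since the integral of $\sigma_a$ over $[-2\eta,\max\varphi]$ is $O(\log(1/a))$.

To prove (2.8), fix $x$. Write $D=D(x)$, $\sigma=\sigma_a(\varphi(x))$ and $\beta=a\sigma\in(0,1]$, and let $e$ be an equilibrium nearest to $x$. In what follows, the constants $c,C$ do not depend on $\kappa$. Uniformly as $a\to0$,

$$\Delta:=\varphi(x+af)-\varphi(x)=a\langle\nabla\varphi,f\rangle+\tfrac12a^2\langle f,\nabla^2\varphi\,f\rangle+o(a^2).$$

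In particular, $\sigma|\Delta|\le C\beta(D+a)\le C$. The function $1/\sigma_a$ is $(1/\kappa)$-Lipschitz. For large $\kappa$, it follows that $|\sigma_a-\sigma|\le2\sigma^2|\Delta|/\kappa$ between $\varphi(x)$ and $\varphi(x)+\Delta$. Hence

$$\log\frac{W_a(x+af)}{W_a(x)}\le\beta\langle\nabla\varphi,f\rangle+a\beta\big[\tfrac12\langle f,\nabla^2\varphi\,f\rangle+o(1)\big]+\frac{C\beta D^2}{\kappa}.$$

Exponentiate and integrate. The first term contributes the factor $\exp H(x,\beta\nabla\varphi)$, which is at most $e^{-c\beta D^2}$ by (i) and convexity. It also tilts $\pi_x$ by a density $1+O(D)$. Using (ii), we find for large $\kappa$ that

$$\log\int\frac{W_a(x+af)}{W_a(x)}\,d\pi_x\le-\tfrac c2\beta D^2+a\beta\big[-\rho_e+\eta+\omega(D)+o(1)\big],$$

where $\omega$ is bounded and $\omega(D)\to0$ as $D\to0$. Take $r$ so small that $\omega\le\eta/2$ on $[0,r]$. There are three cases.

- If $\beta=1$ and $D\le r$, the right side is at most $a(-\rho_e+2\eta)$ for small $a$.
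- If $\beta=1$ and $D>r$, it is at most $-cr^2/2+Ca\le-a\lambda$ for small $a$.
- If $\beta<1$, then $\kappa/\sigma=\operatorname{dist}(\varphi(x),Z)\le|\varphi(x)-\varphi(e)|\le CD^2$. Thus $\beta D^2\ge a\kappa/C$, and the right side is at most $-a\lambda$ once $\kappa$ is large.

In each case (2.8) holds. □

**Proof of Theorem 2.1.** By (2.2), we may suppose that $1/a(n)\le R^2n$, since the assertion is trivial if $t(n)<1$. Take $\eta$ small and $\lambda=\max\{1/\epsilon,\max_e\rho_e\}$. For each target $F$, construct $\varphi^F$ and $W^F$ with a common radius $r$.

We choose $r$ so that the $r$-balls about the equilibria are disjoint and those about the wells lie in $B$. We also require that $\varphi^{\{s\}}\ge-2\eta$ on the ball about $s$, and that $\varphi^F\le-V_F+2\eta$ on the balls about the wells. Since $a(k)$ is nonincreasing, each process

$$Y^F_k=W^F_{a(k)}(X(k))\exp\Big(\sum_{i<k}a(i)\rho(X(i))\Big)$$

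is a positive supermartingale. Note that $W^S_a\ge a^C$ everywhere.

Suppose first that no ball about a well is visited up to time $n$. Then $\rho(X(i))\ge\rho_*-2\eta$ throughout. By Markov's inequality for $Y^S_n$, this event has probability at most $n^Ce^{-(\rho_*-2\eta)t(n)}$.

Otherwise, on $\{X(n)\notin B\}$, there is a last time $m<n$ at which such a ball is visited. Fix $m$. Suppose that some ball about a saddle is visited during $(m,n]$, and let $s$ have the least escape rate among the saddles visited. Fix $s$ too, and let $k$ be the first time after $m$ in its ball, or $n$ if that is smaller. By optional stopping,

$$E\Big[\frac{Y_k^{\{s\}}}{Y_m^{\{s\}}}\cdot\frac{Y^S_n}{Y^S_k}\Big]\le1.$$

On the event under consideration, $\rho(X(i))\ge\rho_s-2\eta$ for $m<i\le n$. By (2.7), the variable in brackets is then at least

$$n^{-C}\exp\Big(\frac{V_s-4\eta}{a(m)}+(\rho_s-2\eta)(t(n)-t(m))\Big).$$

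The probability of the event is at most the reciprocal of this number.

If no ball about a saddle is visited during $(m,n]$, use $Y_n^{S\setminus B}/Y_m^{S\setminus B}$ instead. This gives the bound

$$n^C\exp\Big(-\frac{V_B-4\eta}{a(m)}-\lambda(t(n)-t(m))\Big).$$

Sum over $m$ and $s$, and take $4\eta\le\epsilon\min\{V_B,\rho_*\}$. □

## 3. The tail of the lock-in time

We now show that each of the costs in (2.3) can be realized.

**Theorem 3.1.** *For every $\epsilon>0$ there are $\bar a,C>0$ such that, if $a(0)\le\bar a$, then for all $n\ge2$,*

$$\sup_{x\in S}P_x(X(n)\notin B)\ge n^{-C}\exp\big(-(1+\epsilon)\min\{I(n),V_B/a(n)\}\big).$$

*If in addition $a(0)\log n\ge1$ and $t(n)\ge C$, this lower bound holds for every $x\in S$.*

We need three lemmas, on following a path, reaching an equilibrium, and lingering at a saddle.

**Lemma 3.2.** *Let $y(\cdot)$ be a controlled path of duration $T$ and finite cost $v$, and let $\eta>0$. There are $\delta,\bar a>0$ such that, if $a(m)\le\bar a$, $|X(m)-y(0)|<\delta$, $m'\ge m$ and $|t(m')-t(m)-T|\le\bar a$, then*

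$$P\big(|X(m')-y(T)|<\eta\mid X(m)\big)\ge e^{-(v+\eta)/a(m')}.$$

**Proof.** Take $m=0$, and extend the control by $\nu_t=\pi$ for $t>T$. Under a new law $\tilde P$, let the $\xi_{k+1}$, $k<m'$, be independent, the law of $\xi_{k+1}$ being the average of $\nu_t$ over $[t(k),t(k+1)]$. Then $X$ is an Euler scheme for $y$ with martingale errors, and Gronwall's lemma gives

$$\tilde E\max_{k\le m'}|X(k)-y(t(k))|^2\le C(\delta^2+\bar a).$$

Thus the event $\mathcal G$ in the statement has $\tilde P(\mathcal G)=1-o(1)$ as $\delta,\bar a\to0$. By the chain rule and convexity of relative entropy, and the Lipschitz property of $\log q$,

$$\mathrm{KL}(\tilde P|P)\le\sum_{k<m'}\frac1{a(k)}\int_{t(k)}^{t(k+1)}\Big(\mathrm{KL}(\nu_t|\pi_{y(t)})+C\tilde E|X(k)-y(t)|\Big)dt\le\frac{v+o(1)}{a(m')}.$$

The claim follows from the entropy inequality $\tilde P(\mathcal G)\log(1/P(\mathcal G))\le\mathrm{KL}(\tilde P|P)+\log2$. □

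**Lemma 3.3.** *Let $e\in\mathcal E$ and $\delta>0$. There are $T_0,\bar a,C>0$ such that the following hold when $a(0)\le\bar a$ and $t(m)\ge T_0$.*

*(i) For every $x$, $P_x(|X(m)-e|<\delta)\ge e^{-C/a(m)}$.*

*(ii) If $e$ is a well and $n\ge\max\{m,2\}$, then $P_x(|X(m)-e|<\delta)\ge n^{-C}$ for $x=e$, and for every $x$ if $a(0)\log n\ge1$.*

**Proof.** Every point of $S$ can be joined to $e$ at finite cost: follow (1.4) into a small ball about an equilibrium, and then use Lemma 2.2 and (A3). By compactness, finitely many such paths suffice for Lemma 3.2 to apply from every point. They can be given a common duration $T_0$, since waiting at $e$ is free. Applying Lemma 3.2 over the last $T_0$ units of time gives (i).

For (ii), we may take $\delta$ small. Choose $\delta'<\delta/2$ such that the maximum of $\Lambda$ on $\{|x-e|\le2\delta'\}$ is less than its minimum on $\{\delta\le|x-e|\le2\delta\}$. For $j\ge k$, (2.5) and convexity give

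$$\log E\big[e^{(\Lambda(X(j+1))-\Lambda(X(j)))/a(k)}\mid X(j)\big]\le\frac{a(j)}{a(k)}\big(-cD(X(j))^2+Ca(j)\big).$$

This is negative when $\delta'\le|X(j)-e|\le\delta$ and $\bar a$ is small. So each excursion from the $\delta'$-ball after time $k$ leaves the $\delta$-ball with probability at most $e^{-c/a(k)}$.

Consequently there is $c'\in(0,1]$ with the following property. If $a(k)\le\alpha:=c'/\log n$ and $|X(k)-e|<\delta'$, then the iterates stay in the $\delta$-ball up to time $n$ with probability at least $\frac12$. If $a(0)<\alpha$, this proves (ii) for $x=e$.

Suppose that $a(0)\ge\alpha$, and let $T_0$ be given by (i) for the radius $\delta'$. Let $k\le m$ be the first index such that $t(k)\ge T_0$ and either $a(k)\le\alpha$ or $k=m$. By (2.1), $a(k)\ge\alpha/C$. Hence, from any starting point, $|X(k)-e|<\delta'$ with probability at least $n^{-C}$, and (ii) follows. □

**Lemma 3.4.** *Let $s$ be a saddle. There are $r,C_0>0$ with the following property. For every $\eta>0$ there are $\bar a,C>0$ such that, if $a(m)\le\bar a$, $|X(m)-s|\le r$ and $n\ge m$, then*

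$$P(X(n)\notin B\mid X(m))\ge\frac12\Big(\frac{a(n)}{a(m)}\Big)^C\exp\Big(-\frac{C_0|X(m)-s|}{a(m)}-(\rho_s+\eta)(t(n)-t(m))\Big).$$

**Proof.** Take $s=0$, and take $r\le r_1$ so small that the $r$-ball misses $B$. Call an index $k$ *good* if $|X(k)|\le\sqrt{a(k)}$.

By Lemma 2.2, at an index that is not good, the next step reduces $|X(k)|$ by $ca(k)$ with probability at least $c$. If $r$ is small, a run of such steps reaches a good index within one unit of o.d.e. time. By (2.1), it takes at most $C|X(m)|/a(m)$ steps. This accounts for the term containing $C_0$. If $n$ occurs during the run, then $X(n)\notin B$ already.

Next, fix $L\ge1$. Let $k$ be good, and let $k'$ be the first index with $t(k')\ge t(k)+L$. We claim that, for $a(k)$ small enough depending on $L$,

$$P(k'\text{ is good}\mid X(k))\ge\begin{cases}c_1e^{-\rho_sL}&\text{if }a(k')\ge a(k)/2,\\ c_L&\text{in any case},\end{cases} \tag{3.1}$$

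where $c_1,c_L>0$ and $c_1$ does not depend on $L$.

To see this, consider any sequence of such situations with $\alpha=a(k)\to0$. Write $A=h'(0)$ and

$$\Gamma_L=\int_0^Le^{Au}Q(0)e^{A^Tu}\,du.$$

Gronwall's lemma gives $E\max_{k\le j\le k'}|X(j)|^2=O(\alpha)$. Linearizing, we obtain

$$\frac{X(k')}{\sqrt\alpha}=e^{AL}\frac{X(k)}{\sqrt\alpha}+\sum_{j=k}^{k'-1}\frac{a(j)}{\sqrt\alpha}\,e^{A(t(k')-t(j+1))}M(j+1)+o_P(1).$$

Along a subsequence, $X(k)/\sqrt\alpha\to y$ with $|y|\le1$, and $a(k')/\alpha\to\theta$. By (2.1), $\theta$ is bounded below in terms of $L$. Along a further subsequence, the sum of the conditional covariances converges in probability to a constant matrix $\Gamma$ with $\theta\Gamma_L\le\Gamma\le\Gamma_L$. The summands are uniformly $O(\sqrt\alpha)$. By the martingale central limit theorem [14, Corollary 3.1], $X(k')/\sqrt\alpha$ converges in law to $N(e^{AL}y,\Gamma)$.

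Let $\Pi^+,\Pi^-$ be the unstable and stable spectral projections of $A$, and put $N_L=e^{AL}\Pi^++\Pi^-$. Then $\det N_L=e^{\rho_sL}$, and $N_L^{-1}$ and $N_L^{-1}e^{AL}$ are bounded uniformly in $L$. The matrix $N_L^{-1}\Gamma_L(N_L^{-1})^T$ is positive definite and has a positive definite limit as $L\to\infty$, because its cross terms tend to zero. It is therefore bounded above and below for $L\ge1$.

It follows that the limiting Gaussian density is at least $c\,e^{-C/\theta}e^{-\rho_sL}$ on the unit ball, with $c,C$ independent of $L$. Integrating over the ball of radius $\sqrt\theta$ proves (3.1).

Choose $L$ with $c_1\ge e^{-\eta L}$, and apply (3.1) on successive windows. There are at most $(t(n)-t(m))/L$ complete windows before $n$. On at most $\log_2(a(m)/a(n))$ of them does the stepsize fall by more than half. In the last, incomplete window, the second moment bound gives $|X(n)|\le r$ with probability at least $\frac12$. Multiplying these estimates proves the lemma. □

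**Proof of Theorem 3.1.** Fix a small $\eta>0$. By (2.1) and (2.2), $a(n)/a(0)\ge1/(R^2n)$, so the prefactor in Lemma 3.4 is at least $n^{-C}$.

Start at a saddle with $\rho_s=\rho_*$. Lemma 3.4 gives

$$P(X(n)\notin B)\ge n^{-C}e^{-(\rho_*+\eta)t(n)}. \tag{3.2}$$

Under the additional hypotheses, (3.2) holds from every $x$. Indeed, let $m$ be the first index with $t(m)\ge T_0$. Then $1/a(m)\le C\log n$, so we may apply Lemma 3.3(i) at time $m$, followed by Lemma 3.4.

Now fix a saddle $s$ and $m\le n$. Choose a path from a well $w$ to $s$ of cost at most $V_s+\eta$, and let $T$ be its duration. Take $\delta$ from Lemma 3.2, and then $T_0$ from Lemma 3.3. If $t(m)\le T_0+T+1$, the corresponding term of (2.3) is at least $\rho_*t(n)-C$, and (3.2) suffices.

Otherwise, choose $k$ with $|t(m)-t(k)-T|\le\bar a$. By Lemma 3.3(ii), $X(k)$ is within $\delta$ of $w$ with probability at least $n^{-C}$. This holds for $x=w$, and for every $x$ under the additional hypotheses. Apply Lemma 3.2 from $k$ to $m$, and Lemma 3.4 from $m$ to $n$. We get

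$$P(X(n)\notin B)\ge n^{-C}\exp\Big(-\frac{V_s+(2+C_0)\eta}{a(m)}-(\rho_s+\eta)(t(n)-t(m))\Big).$$

Finally, by the continuity of $V_B$ in $r_0$, some path of cost at most $V_B+\eta$ leads from a well to a point outside $\bar B$. The same argument, with this path ending at time $n$, gives the lower bound $n^{-C}e^{-(V_B+2\eta)/a(n)}$. (If $t(n)$ is too short for the path, (3.2) again suffices.) Taking $\eta$ small completes the proof. □

For a fixed stepsize sequence, the two theorems give the following.

**Corollary 3.5.** *Let the starting point be arbitrary.*

*(i) If $a(n)\sim cn^{-\gamma}$ with $0<\gamma<1$, then (1.5) holds.*

*(ii) For every admissible sequence,*

$$\liminf_{n\to\infty}\frac{-\log P(\tau>n)}{\sqrt n}\le\sqrt{2\rho_*V_B},$$

*with equality if $a(n)\sim\sqrt{V_B/(2\rho_*n)}$. Under (1.3), the ratio tends to zero.*

**Proof.** Given $\epsilon$, move the time origin to an index at which $a\le\bar a$. This is legitimate because, for large $n$, both theorems hold for all starting points. Put

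$$K(n)=\min\{\rho_*t(n),\,V_B/a(n)\}.$$

Theorem 3.1 gives

$$-\log P(\tau>n)\le(1+\epsilon)K(n)+O(\log n). \tag{3.3}$$

For (i), take $1/\epsilon\ge\rho_*$. Then every bracket in $I(n)$ and $J_\epsilon(n)$ is at least $V_B/a(m)+\rho_*(t(n)-t(m))$. If $\gamma>\frac12$, this is at least $\rho_*t(n)-O(1)$. If $\gamma\le\frac12$ and $m=un$, it is at least

$$(1-o(1))K(n)\,(u^\gamma+1-u^{1-\gamma})\ge(1-o(1))K(n).$$

Now sum the bound of Theorem 2.1 over all times from $n$ on. Together with (3.3), this gives $-\log P(\tau>n)\sim K(n)$, which is (1.5).

For (ii), suppose that the lower limit exceeds $\kappa>0$. By (3.3) with small $\epsilon$, $K(n)\ge\kappa\sqrt n$ for large $n$. Thus $a(n)\le V_B/(\kappa\sqrt n)$, and summing gives

$$\kappa\sqrt n\le\rho_*t(n)\le(2\rho_*V_B/\kappa)\sqrt n+O(1).$$

Hence $\kappa^2\le2\rho_*V_B$. The case of equality follows from (i). Under (1.3), the Cauchy–Schwarz inequality gives $t(n)=o(\sqrt n)$, and (3.3) applies. □

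## 4. Sample complexity

We now allow the stepsizes to be designed for a given confidence level. Let $N(\delta)$ be the least $n$ for which some admissible sequence has $\sup_xP_x(\tau>n)\le\delta$. Put

$$\Psi(u)=\max_s\frac{(1-\rho_su)^+}{V_s},\qquad C_*=\int_0^\infty\Psi(u)\,du.$$

The function $\Psi$ is Lipschitz and nonincreasing, and it vanishes for $u\ge1/\rho_*$.

**Theorem 4.1.** *As $\delta\to0$, $N(\delta)/\log^2(1/\delta)\to C_*$.*

**Proof.** Fix a small $\epsilon>0$.

*Lower bound.* Suppose that some sequence achieves $\delta$ at a time $n\le C_*\log^2(1/\delta)$. Take $\bar a$ from Theorem 3.1. Let $m_0$ be the first index with $a(m_0)\le\bar a$, and move the time origin to $m_0$.

If $m_0>0$, then $a(m_0)\ge\bar a/R$. In that case the additional hypotheses of Theorem 3.1 hold at all times beyond some $n_1\ge2$ that depends on $\epsilon$ but not on the sequence. Put $n'=\max\{n-m_0,n_1\}$. Whether or not $m_0>0$, Theorem 3.1 gives

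$$\delta\ge(n')^{-C}e^{-(1+\epsilon)I(n')}.$$

For small $\delta$, therefore, $I(n')\ge\ell:=(1-\epsilon)\log(1/\delta)$. By (2.3), this means that $t(n')\ge\ell/\rho_*$ and

$$\frac1{a(m)}\ge\ell\,\Psi\Big(\frac{t(n')-t(m)}\ell\Big),\quad m\le n'.$$

Multiply by $a(m)$ and sum over $m<n'$. The left side gives $n'$, and the right side is a Riemann sum of mesh at most $1$. Thus

$$n'\ge\ell\int_0^{t(n')}\Psi(v/\ell)\,dv-O(\ell)=C_*\ell^2-O(\ell).$$

For small $\delta$ this exceeds $n_1$, so $n\ge n'$. The lower bound follows on letting $\epsilon\to0$.

*Upper bound.* Let $\ell$ be large and $T=\ell/\rho_*$. Define

$$\beta(t)=\begin{cases}\max\{\beta_0,\ \ell\,\Psi((T-t)/\ell)\},&0\le t\le T,\\ \beta(T)+(t-T)/(\epsilon V_B),&t>T,\end{cases} \tag{4.1}$$

and choose the steps recursively by $a(m)=1/\beta(t(m))$. The function $\beta$ is nondecreasing, with a Lipschitz constant independent of $\ell$. If $\beta_0=\beta_0(\epsilon)$ is large, the sequence is therefore admissible, and $a(0)$ is small enough for Theorem 2.1.

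Let $n$ be the first index with $t(n)\ge T+\epsilon\ell$. Each step adds at least $1$ to $\int\beta\,dt$, so

$$n\le\int_0^{T+\epsilon\ell+1}\beta(t)\,dt\le(C_*+C'\epsilon)\ell^2+O(\ell),$$

with $C'$ independent of $\epsilon$. In the same way, $m=O(t(m)^2)$ for $m\ge n$, uniformly in $\ell$.

For $t\le T$, (4.1) gives $V_s\beta(t)+\rho_s(T-t)\ge\ell$. For $t>T$, it gives $V_s\beta(t)\ge\ell+(t-T)/\epsilon$ and $V_B\beta(t)\ge(t-T)/\epsilon$. Hence, for $m\ge n$ and $1/\epsilon\ge\rho_*$,

$$I(m)\ge\ell+\rho_*(t(m)-T),\qquad J_\epsilon(m)\ge(t(m)-T)/\epsilon.$$

Both are at least $\ell+\rho_*(t(m)-t(n))$. Summing the bound of Theorem 2.1 over $m\ge n$ gives

$$\sup_xP_x(\tau>n)\le\ell^Ce^{-(1-\epsilon)\ell}.$$

Take $\ell=(1-2\epsilon)^{-1}\log(1/\delta)$, let $\delta\to0$, and then let $\epsilon\to0$. □

**Remark.** If there is one saddle, then $C_*=1/(2\rho_sV_s)$. Apart from its initial and final phases, (4.1) is then the rule $a(m)\approx\sqrt{V_s/(2\rho_sm)}$. With several saddles, the lines forming the envelope $\Psi$ take turns. The saddle with the slowest escape dictates the early steps, and the lowest saddle dictates the late ones.

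## 5. Conclusions

Counted from time zero, the sample complexity of lock-in is of order $\log^2(1/\delta)$. Its leading constant is determined by the heights and escape rates of the unstable equilibria. Some comments on the scope of this result follow.

**Remarks.** **(i)** The constant $C_*$ does not depend on the accuracy $r_0$. By Corollary 3.5, the best constant that a single sequence can guarantee for all small $\delta$ is $1/(2\rho_*V_B)$, which tends to infinity as $r_0\to0$. There is thus a real advantage in knowing the confidence level in advance.

**(ii)** Theorem 4.1 is unchanged if the worst starting point is replaced by a random one with a density bounded below on $S$. Indeed, the proof of Theorem 3.1 only needs a start within $a(0)$ of a saddle, or within a fixed distance of a well. This costs a power of $n$ when $t(n)\ge1$. When $t(n)<1$, the probability of failure is bounded below in any case.

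**(iii)** For $a(n)\sim c/n$, as in the classical urn, Theorem 3.1 shows that the tail of $\tau$ is at least a power of $n$. The factors $n^{\pm C}$ are then no longer negligible, and we do not obtain the exact exponent. Nor have we treated stepsizes that depend on the iterates or violate (2.1), or limit sets other than hyperbolic equilibria.
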